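\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{\textbf{H}\hspace{-3pt}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\gauss}{\mathrm{N}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Ent}{\mathscr{H}}
\newcommand{\Fis}{\mathscr{I}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\XM}{X^{\mathrm{M}}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\hyp}[1]{\textbf{H}\ref{#1}}

\title[Sharp KL guarantees for Diffusion Flow Matching]{Sharp KL guarantees for Diffusion Flow Matching with arbitrary couplings and no early stopping}
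\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Diffusion Flow Matching (DFM) joins a base distribution $\mu$ to a target $\nu$ on $\R^d$ by Brownian bridges whose endpoints follow a coupling $\pi$, and samples with an Euler scheme of step $h$. Without early stopping, the best general Kullback--Leibler bound is of order $hd^3$ and requires $\pi$ to have an integrable score. We prove a bound for every base and every coupling with a fifth displacement moment. Its leading term is $h(d+\|X_1-X_0\|_5^2+\Fis(\nu))$, where $\Fis(\nu)$ is the Fisher information of the target alone. If the displacement and the target score have size $\sqrt d$ in $\mathrm L^5$, then $O(d/\varepsilon^2)+\tilde O(d^{5/4}/\varepsilon)$ steps give error $O(\varepsilon^2)$. For most values of the diffusivity of the bridge, $\tilde O(d/\varepsilon^2)$ steps suffice, and the score is only needed in $\mathrm L^2$. We show that $\Omega(d/\varepsilon^2)$ steps are necessary in the worst case. Finally, with the exact drift the scheme converges if and only if $\nu$ has finite entropy, and below order one its convergence exponent is the Sobolev exponent of $\sqrt\nu$.
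\end{abstract}

\maketitle

\section{Introduction}

A generative model turns samples from a base distribution $\mu$ into approximate samples from a target $\nu$ known through data. Score-based generative models (SGMs) do this by reversing a noising process, which ties them to a Gaussian base. Flow matching and stochastic interpolants \cite{Lipman,ABV,Shi} lift this restriction. One draws a pair $(X_0,X_1)$ from a coupling $\pi$ of $\mu$ and $\nu$, joins the two points by a bridge, and learns a Markov dynamics with the same time marginals. When the bridge is Brownian, the method is called Diffusion Flow Matching (DFM).

Gentiloni Silveri, Conforti and Durmus \cite[Theorem 2]{GCD24} bounded the Kullback--Leibler divergence between $\nu$ and the output of DFM, run up to time one with constant step $h$. They assume eighth moments for $\mu$, for $\nu$, and for the scores of $\mu$, $\nu$ and $\pi$. If all these vectors have their natural size $\sqrt d$, the bound is $\varepsilon^2+hd^4$, where $\varepsilon^2$ is the drift-approximation error. The same authors later reduced it to $\varepsilon^2+hd^3$ \cite{GCD26}.

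Both results need a smooth density for $\pi$ on $\R^{2d}$. This excludes optimal transport maps, paired data with $X_0$ a function of $X_1$, and singular bases. For SGMs, by contrast, the Fisher information of the target suffices and gives a bound linear in $d$ \cite{CDG}. It is natural to ask how much of this gap is due to the general coupling.

\paragraph{Our contribution.}
Theorem~\ref{thm:main} bounds the error of the same algorithm, with constant step and no early stopping. It improves the results above in three ways.
\begin{enumerate}
\item No regularity of $\mu$ or $\pi$ is assumed. On the target, finite Fisher information is enough for the rate $h$. This answers the question in \cite[Section 4]{GCD24} on lowering the integrability of the scores.
\item The term of order $h$ is linear in $d$. Under the hypotheses of \cite{GCD24} or \cite{GCD26}, with the natural scaling, the full bound is $\varepsilon^2+hd+h^2d^{5/2}\log(1/h)$.
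\item If the diffusivity of the bridge is drawn once, uniformly in $[1,2]$, then with probability $0.99$ the number of steps is linear in $d$ up to a logarithm, at every accuracy.
\end{enumerate}
Theorem~\ref{thm:lower} shows that the term $hd$ cannot be improved. Theorem~\ref{thm:rough} covers targets with infinite Fisher information. It says when the scheme converges, and with which exponent.

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean and Frobenius norms, $A:B$ for the Frobenius product, and $|\cdot|_{\mathrm{op}}$ for the operator norm. For a random vector, $\|\xi\|_q=\E[|\xi|^q]^{1/q}$. The Jacobian of a vector field $F$ is $\nabla F$. The symbol $\lesssim$ hides universal constants, and $\tilde O$ hides logarithms of $d$ and $1/\varepsilon$. The letters $Z,Z_1,Z_2,\dots$ denote independent standard Gaussian vectors, independent of $(X_0,X_1)$.

We identify a measure with its density. The density of $\gauss(0,v\Id)$ is $\varphi_v$, and $\nu_v=\nu*\varphi_v$. The entropy is $\Ent(\zeta)=-\int\zeta\log\zeta$, set to $-\infty$ if $\zeta$ has no density. If $\zeta\in W^{1,1}$, its score is $\nabla\log\zeta=\nabla\zeta/\zeta$ on $\{\zeta>0\}$; otherwise all norms of the score are set to $+\infty$. The Fisher information is $\Fis(\zeta)=\|\nabla\log\zeta\|^2_{\mathrm L^2(\zeta)}$.

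\section{Diffusion Flow Matching}

\subsection{Definition of the interpolated process}
Let $(X_0,X_1)\sim\pi$, where $\pi$ is a coupling of $\mu$ and $\nu$, and set
\[
D=X_1-X_0,\qquad Y_t=X_0+tD.
\]
Fix a diffusivity $\kappa\in[1,2]$ and an independent Brownian motion $B$. The interpolant is $X_t=Y_t+\sqrt{2\kappa}\,(B_t-tB_1)$. Its marginal at time $t$ is
\[
p_t=\Law\big(Y_t+\sqrt{\theta_t}\,Z\big),\qquad \theta_t=2\kappa t(1-t),
\]
so $p_0=\mu$ and $p_1=\nu$. The model of \cite{GCD24,GCD26} is the case $\kappa=1$. Another value of $\kappa$ amounts to running that model on $(X_0,X_1)/\sqrt\kappa$ and multiplying the output by $\sqrt\kappa$.

\subsection{Markovian projection and Diffusion Flow Matching}
For $t<1$, the mimicking drift is
\[
b_t(x)=\E\Big[\frac{X_1-X_t}{1-t}\,\Big|\,X_t=x\Big].
\]
By \cite[Corollary 3.7]{BS}, on each interval $[0,T]$ with $T<1$ the equation
\begin{equation}\label{eq:proj}
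\rmd\XM_t=b_t(\XM_t)\,\rmd t+\sqrt{2\kappa}\,\rmd B_t
\end{equation}
has a weak solution with marginals $p_t$. This is the Markovian projection.

Let $h=1/N$ and $t_k=kh$, and let $\hat b_k$ be Borel estimates of $b_{t_k}$. The DFM sampler is
\begin{equation}\label{eq:euler}
\hat X_0\sim\mu,\qquad \hat X_{k+1}=\hat X_k+h\,\hat b_k(\hat X_k)+\sqrt{2\kappa h}\,Z_{k+1}.
\end{equation}
We write $\hat p_k$ for the law of $\hat X_k$. The output has law $\hat p_N$.

\section{Main results}

\subsection{Convergence bounds}
We make two assumptions. The second is the drift-approximation condition of \cite{GCD24}.

\begin{assumption}\label{h:mom}
The target has a finite second moment, and $\|D\|_5<\infty$.
\end{assumption}

\begin{assumption}\label{h:drift}
$\sum_{k=0}^{N-1}h\,\E\big[|\hat b_k(X_{t_k})-b_{t_k}(X_{t_k})|^2\big]\le\varepsilon^2$.
\end{assumption}

The bound involves three quantities:
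\[
\Lambda=d+\|D\|_5^2,\qquad
\Fis_h=\frac1h\int_0^h\Fis(\nu_v)\,\rmd v,\qquad
\Sc=\min\big\{\|\nabla\log\nu\|^2_{\mathrm L^5(\nu)},\ d\Lambda\big\}.
\]
Under \hyp{h:mom}, $\Lambda$ and $\Sc$ are always finite. Convolution decreases the Fisher information, so $\Fis_h\le\Fis(\nu)$. By de Bruijn's identity (see \cite{Barron}),
\begin{equation}\label{eq:bruijn}
h\Fis_h=2\big(\Ent(\nu_h)-\Ent(\nu)\big).
\end{equation}
Thus $\Fis_h$ is finite as soon as $\nu$ has finite entropy.

\begin{theorem}\label{thm:main}
Assume \hyp{h:mom} and let $N\ge24$. There is a function $r:[1,2]\to[0,\sqrt d]$, depending only on $\pi$ and $N$, with $\int_1^2r(\kappa)\,\rmd\kappa\le1$, such that for every $\kappa\in[1,2]$ and all drifts satisfying \hyp{h:drift},
\begin{equation}\label{eq:main}
\KL(\nu|\hat p_N)\lesssim\varepsilon^2+h(\Lambda+\Fis_h)+r(\kappa)\Big(h^2\Lambda^2+\min\{h\Lambda,\ h^2\Sc^2\}\Big)\log N.
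\end{equation}
The same bound holds for $\KL(p_{t_n}|\hat p_n)$, for every $n\le N$.
\end{theorem}

\begin{remark}
For the standard model $\kappa=1$, the theorem gives
\[
\KL(\nu|\hat p_N)\lesssim\varepsilon^2+h\big(d+\|D\|_5^2+\Fis(\nu)\big)+h^2\sqrt d\,(\Lambda+\Sc)^2\log N .
\]
The last term is $O(h^2\log N)$ for every target. Since $h\log N\le1$, this inequality implies the bounds of \cite[Theorem 2]{GCD24} and \cite[Theorem 1]{GCD26} for $N\ge24$.
\end{remark}

\begin{remark}\label{rem:steps}
By Markov's inequality, $r(\kappa)\le100$ outside a set of measure $1/100$. If $\Lambda\lesssim d$ and $\varepsilon\le1$, the following numbers of steps therefore give $\KL(\nu|\hat p_N)\lesssim\varepsilon^2$.
\begin{center}\upshape
\begin{tabular}{lll}
\toprule
Condition on the target & Every $\kappa$, including $\kappa=1$ & $99\%$ of the values of $\kappa$\\
\midrule
$\Fis(\nu)\lesssim d$ & $\tilde O(d^{3/2}/\varepsilon^2)$ & $\tilde O(d/\varepsilon^2)$\\
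$\|\nabla\log\nu\|^2_{\mathrm L^5(\nu)}\lesssim d$ & $O(d/\varepsilon^2)+\tilde O(d^{5/4}/\varepsilon)$ & $O(d/\varepsilon^2)+\tilde O(d/\varepsilon)$\\
\bottomrule
\end{tabular}
\end{center}
In the last column, one value of $\kappa$ is drawn before training, and \hyp{h:drift} is needed for that value only. Under stronger hypotheses, \cite{GCD26} requires $O(d^3/\varepsilon^2)$ steps.
\end{remark}

The leading term of \eqref{eq:main} is sharp in $h$, in $d$ and in the Fisher information. This is so even for a Gaussian base and the independent coupling.

\begin{theorem}\label{thm:lower}
Let $d\ge1$, $N\ge24$ and $1\le L\le N$. There is a smooth positive density $\nu$ on $\R^d$ with
\[
\|X_1\|_8^2\lesssim d,\qquad\|\nabla\log\nu\|^2_{\mathrm L^8(\nu)}\lesssim Ld,
\]
such that for $\mu=\gauss(0,\Id)$, $\pi=\mu\otimes\nu$, every $\kappa\in[1,2]$ and the exact drift $\hat b_k=b_{t_k}$,
\[
\KL(\nu|\hat p_N)\gtrsim hLd.
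\]
\end{theorem}

With $L=1$, these examples satisfy the hypotheses of \cite{GCD24,GCD26} with the natural scaling. Hence the last column in Remark~\ref{rem:steps} is optimal up to logarithms. For $\kappa=1$, the second row is optimal up to a constant once $\varepsilon^2\log N\le d^{-1/2}$.

Our last result shows that, for rough targets, the rate is determined by the target alone.

\begin{theorem}\label{thm:rough}
Assume \hyp{h:mom}, fix $\kappa\in[1,2]$, and let $e_N=\KL(\nu|\hat p_N)$ for the exact drift.
\begin{enumerate}
\item[(i)] If $\Ent(\nu)>-\infty$, then $e_N\to0$. Otherwise $e_N=\infty$ for every $N$.
\item[(ii)] Let $\alpha\in(0,1]$. Then $e_N=O(N^{-\beta})$ for every $\beta\in(0,\alpha)$ if and only if $\nu$ has a density with $\sqrt\nu\in W^{\beta,2}(\R^d)$ for every $\beta\in(0,\alpha)$.
\end{enumerate}
\end{theorem}

For instance, if $\nu$ is uniform on a ball, the exponent is $1/2$ for every base and coupling satisfying \hyp{h:mom}.

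\subsection{Related works and comparison with existing literature}

\subsubsection*{Non-early-stopping setting}
The closest results are \cite[Theorem 2]{GCD24} and \cite[Theorem 1]{GCD26}. The latter gives $\varepsilon^2+hd\,(d^2+\|\nabla\log\pi\|^4_{\mathrm L^8(\pi)})$ when the eighth moments of $\mu$ and $\nu$ are $O(d^4)$. Neither applies to a singular coupling, and both are upper bounds only. For SGMs with constant step, \cite{CDG} bounds the discretization error by $h$ times the Fisher information of the target relative to the Gaussian. Theorem~\ref{thm:main} is the counterpart of that result for arbitrary bases and couplings.

\subsubsection*{Early-stopping procedure}
More is known when $\nu$ is replaced by a smoothed target. Liu, Chen, Hu and Huang \cite{Liu} treat general interpolants on an interior time interval, with quadratic dependence on $d$. Han \cite{Han} allows arbitrary couplings and obtains $O((\|D\|_4^4+d^2)/N)$ at a fixed stopping time $T<1$. He needs one moment fewer than we do, and obtains a linear bound when the bridge mixture is already Markov. Guan, Balasubramanian and Kasiviswanathan \cite{Guan} smooth the whole interpolation at a fixed level $\sigma$. Their leading term $hd\|D\|_5^2/\sigma^2$ is quadratic in $d$ when $\|D\|_5^2$ is of order $d$. None of these results bounds $\KL(\nu|\hat p_N)$.

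\subsection{The proposed methodology}
We compare \eqref{eq:euler} with a Markov chain whose marginals are exactly the $p_{t_k}$, as in \cite{RP,Han}. Any such chain will do, and we use three kinds of transitions.

\emph{The first and last steps} use the transitions of the interpolant. Reversing the last one expresses its cost through $\Ent(p_{1-h})-\Ent(\nu)$. We bound this difference by a convexity argument in the spirit of the HWI inequality \cite{OV}. This also bounds $\Fis(p_{1-h})$, with no regularity of $\pi$.

\emph{Away from time one} we use a deterministic flow followed by Gaussian noise, whose total cost is of second order in $h$. Jain and Zhang \cite{JZ} analyze such a step as a sampler for SGMs. Here it is only a device of proof. To control the flow we show that the $\mathrm L^5$ score of the target limits the posterior fluctuations of the bridge noise, for any coupling.

\emph{Close to time one} we use the Markovian projection. The martingale part of the score is paid for by the growth of the Fisher information, as in \cite{CDG,Benton}. For a general coupling the score also has a drift. This drift is a divergence, so the forward--backward martingale decomposition of Lyons and Zheng \cite{LZ} bounds it without any further moment of the score.

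The remaining terms are gradients of conditional expectations. They are controlled by the derivative of a bounded monotone function of the noise level. This derivative loses at most a factor $\sqrt d$ at a given $\kappa$, and nothing on average. Averaging over the noise level in this way is familiar from stochastic localization \cite{Eldan}.

\section{Conclusion}
For DFM with constant step and no early stopping, a displacement moment is all that our bound asks of the coupling. The regularity of the target governs the rate, and the first-order term is linear in the dimension, which is optimal. We have not determined whether the factor $r(\kappa)\le\sqrt d$ can be removed for every $\kappa$. In particular, for $\kappa=1$ and constant accuracy, a gap remains between $d$ and $d^{5/4}$, or $d^{3/2}$ if only the Fisher information is controlled. We have not optimized the order of the displacement moment either.

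\appendix
\section{Postponed proofs}

Throughout, \hyp{h:mom} holds and $N\ge24$. We write $\Sc_0=\|\nabla\log\nu\|^2_{\mathrm L^5(\nu)}\in(0,\infty]$.

\subsection{The comparison chain}
Call a Markov kernel $R_k$ \emph{admissible} if $p_{t_k}R_k=p_{t_{k+1}}$. Write $\gauss_y=\gauss(y,2\kappa h\Id)$. The \emph{cost} of $R_k$ is
\[
c_k=\int\KL\big(R_k(x,\cdot)\,\big|\,\gauss_{x+hb_{t_k}(x)}\big)\,p_{t_k}(\rmd x).
\]
If $\zeta$ has mean $\bar y$, expanding the square gives
\begin{equation}\label{eq:shift}
\KL(\zeta|\gauss_y)=\KL(\zeta|\gauss_{\bar y})+\frac{|y-\bar y|^2}{4\kappa h}.
\end{equation}

\begin{lemma}\label{lem:chain}
Under \hyp{h:drift}, for any admissible kernels and $n\le N$, we have $\KL(p_{t_n}|\hat p_n)\le\varepsilon^2/2+2\sum_{k=0}^{N-1}c_k$.
\end{lemma}

\begin{proof}
A law with finite divergence from a Gaussian has a mean, so \eqref{eq:shift} gives
\[
\KL(\zeta|\gauss_{y'})\le2\,\KL(\zeta|\gauss_y)+|y-y'|^2/(2\kappa h).
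\]
The chain with initial law $\mu$ and kernels $R_k$ has marginals $p_{t_k}$. By data processing and the chain rule,
\[
\KL(p_{t_n}|\hat p_n)\le\sum_{k<n}\int\KL\big(R_k(x,\cdot)\,\big|\,\gauss_{x+h\hat b_k(x)}\big)\,p_{t_k}(\rmd x).
\]
Apply the first inequality to each integrand, with $y=x+hb_{t_k}(x)$.
\end{proof}

\begin{lemma}\label{lem:ends}
There are admissible kernels $R_0$ and $R_{N-1}$ with $c_0+c_{N-1}\lesssim h(\Lambda+\Fis_h)$. Moreover,
\[
\E\big[|b_{1-h}(X_{1-h})|^2\big]+\Fis(p_{1-h})\lesssim\Lambda+\Fis_h .
\]
\end{lemma}

\begin{proof}
We may assume $\Fis_h<\infty$, so that $\nu$ has a density and finite entropy. Since $-h-\log(1-h)\le h^2$,
\begin{equation}\label{eq:gaussKL}
\KL\big(\gauss(y+hz,\,2\kappa h(1-h)\Id)\,\big|\,\gauss_y\big)\le h|z|^2/4+dh^2 .
\end{equation}
Take $R_0(x,\cdot)=\Law(X_h|X_0=x)$ and note that $b_0(X_0)=\E[D|X_0]$. Conditioning on $(X_0,X_1)$ and using \eqref{eq:gaussKL} and convexity gives $c_0\lesssim h\Lambda$.

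Now let $t=1-h$ and $\theta=\theta_t\in[h,4h]$, and take $R_{N-1}(x,\cdot)=\Law(X_1|X_t=x)$. This law has mean $x+hb_t(x)$. By \eqref{eq:shift},
\begin{equation}\label{eq:K}
\mathcal K:=\E\,\KL\big(\Law(X_1|X_t)\,\big|\,\gauss_{X_t}\big)=c_{N-1}+\frac h{4\kappa}\E\big[|b_t(X_t)|^2\big].
\end{equation}
Bayes' formula and the symmetry of the Gaussian kernel give
\[
\mathcal K=\E\,\KL\big(\Law(X_t|X_1)\,\big|\,\gauss_{X_1}\big)+\Ent(p_t)-\Ent(\nu).
\]
The first term is $\lesssim h\Lambda$, again by \eqref{eq:gaussKL} and convexity.

To bound $\Ent(p_t)$, write $X_t=\xi-hD$, where $\xi=X_1+\sqrt\theta Z\sim\nu_\theta$. We have $\nabla^2\log\nu_\theta\ge-\Id/\theta$; see \eqref{eq:tweedie} below. Gibbs' inequality and Taylor's formula yield
\begin{align*}
\Ent(p_t)\le-\E\log\nu_\theta(\xi-hD)
&\le\Ent(\nu_\theta)+h\,\E[D\cdot\nabla\log\nu_\theta(\xi)]+\frac{h^2}{2\theta}\|D\|_2^2\\
&\le\Ent(\nu_\theta)+\frac h2\Fis(\nu_\theta)+h\|D\|_2^2 .
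\end{align*}
The map $v\mapsto\Fis(\nu_v)$ is nonincreasing and $h\le\theta\le4h$. Hence $\Fis(\nu_\theta)\le\Fis_h$, and $\Ent(\nu_\theta)-\Ent(\nu)\le2h\Fis_h$ by \eqref{eq:bruijn}. Therefore $\mathcal K\lesssim h(\Lambda+\Fis_h)$, which bounds both terms in \eqref{eq:K}.

Finally, $b_t(X_t)=\E[D|X_t]+2\kappa t\,\nabla\log p_t(X_t)$; see \eqref{eq:b} below. This gives the bound on $\Fis(p_t)$.
\end{proof}

\subsection{Preliminary results}
We now treat time and noise level as separate variables. For $u\in[0,1]$ and $\theta>0$, let $V=Y_u+\sqrt\theta Z$ and let $\rho=\rho(u,\theta,\cdot)$ be its density. Put
\[
m=\E[D|V=\cdot\,],\qquad\Sigma=\E[DD^{\mathrm T}|V=\cdot\,],\qquad s=\nabla\log\rho,\qquad\av{f}_{u,\theta}=\int f\rho\,\rmd x .
\]
Differentiating the Gaussian kernel gives
\begin{gather}
s(V)=-\theta^{-1/2}\,\E[Z|V],\qquad\theta\,\nabla s(V)=\Cov(Z|V)-\Id,\label{eq:tweedie}\\
\partial_u\rho=-\dv(\rho m),\qquad\partial_u(\rho m)=-\dv(\rho\Sigma).\label{eq:du}
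\end{gather}
The functions $\rho$, $\rho m$ and $\rho s$ solve the heat equation $\partial_\theta f=\frac12\Delta f$. So if the components of $F$ are fixed linear combinations of those of $m$ and $s$, and $\Psi$ is smooth, then
\begin{equation}\label{eq:heat}
\partial_\theta F=\tfrac12\Delta F+(\nabla F)s,\qquad
\big(\partial_\theta-\tfrac12\Delta\big)\big(\rho\Psi(F)\big)=-\tfrac12\rho\sum_{i=1}^d\Psi''(F)[\partial_iF,\partial_iF].
\end{equation}
For $\lambda\in\R$, set $w^\lambda=m+\lambda s$ and $\partial^\lambda=\partial_u-2\lambda\partial_\theta$. In these derivatives $\lambda$ is held fixed. The identities above give
\begin{equation}\label{eq:cont}
\partial^\lambda\rho+\dv(\rho w^\lambda)=0 .
\end{equation}
If $X_u=Y_u+\sqrt{\theta_u}Z$, then $(X_1-X_u)/(1-u)=D-\sqrt{\theta_u}Z/(1-u)$. By \eqref{eq:tweedie}, for $0<u<1$,
\begin{equation}\label{eq:b}
b_u=w^{2\kappa u}(u,\theta_u,\cdot).
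\end{equation}

The fields $m$ and $s$, and all their derivatives in $(\theta,x)$, are $C^1$ in $(u,\theta,x)$. Each derivative used below is a polynomial in conditional expectations, given $V$, of polynomials in $(D,Z)$. No expression that we integrate by parts has total degree above four in $D$. By \hyp{h:mom} and the inequalities of H\"older and Jensen, these expressions are integrable against $\rho$, locally uniformly in $(u,\theta)$. This justifies the integrations by parts and, by Fubini's theorem, the differentiation of averages $\av{\cdot}_{u,\theta}$.

It will help to split the noise in two. With $\sigma^2=\theta/2$, write
\[
V'=Y_u+\sigma Z_1,\qquad V=V'+\sigma Z_2,\qquad s'=-\sigma^{-1}\E[Z_1|V'].
\]
Thus $s'$ is the score of $V'$, evaluated at $V'$, and $s(V)=\E[s'|V]$. Define
\[
Q=\big|\E[Z_1Z_1^{\mathrm T}|V']\big|_{\mathrm{op}},\qquad
\Gamma=\Gamma(u,\theta,\lambda)=\|D\|_5^2+\frac{\lambda^2}{\theta}\|Q\|_{5/2}.
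\]
We have $\E Q\ge1$ and $|s'|^2\le Q/\sigma^2$. In particular,
\begin{equation}\label{eq:G}
\|D\|_5^2+\|\lambda s'\|_5^2\le2\Gamma .
\end{equation}
The next lemma transfers the regularity of the target to the interpolant.

\begin{lemma}\label{lem:Q}
$\|Q\|_{5/2}\lesssim\min\big\{d,\ 1+\theta\Sc_0+(1-u)^2\|D\|_5^2/\theta\big\}$.
\end{lemma}

\begin{proof}
The first bound follows from $Q\le\E[|Z_1|^2|V']$. For the second, assume $\Sc_0<\infty$ and put
\[
\eta=(1-u)D/\sigma,\qquad\tilde Z=Z_1-\eta,\qquad\xi=X_1+\sigma Z_1 .
\]
Then $V'=X_1+\sigma\tilde Z=\xi-\sigma\eta$. Let $\rho'$ be the density of $V'$ and $q(\cdot|X_1)$ the conditional density of $\tilde Z$ given $X_1$. Given $V'=x$, the vector $\tilde Z$ has density $z\mapsto\nu(x-\sigma z)\,q(z|x-\sigma z)/\rho'(x)$. Hence
\[
\KL\big(\Law(\tilde Z|V')\,\big|\,\gauss(0,\Id)\big)=\E[J_1+\dots+J_5\,|\,V'],
\]
where, with $\tilde\nu=\nu_{\sigma^2}$,
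\begin{gather*}
J_1=\log\frac{\nu(X_1)}{\tilde\nu(\xi)},\qquad
J_2=\log\frac{\tilde\nu(\xi)}{\tilde\nu(V')},\qquad
J_3=\log\frac{\tilde\nu(V')}{\rho'(V')},\\
J_4=\log\frac{q(\tilde Z|X_1)}{\varphi_1(Z_1)},\qquad
J_5=\log\frac{\varphi_1(Z_1)}{\varphi_1(\tilde Z)}.
\end{gather*}
For a unit vector $e$ we have $\E\exp((e\cdot Z)^2/4)=\sqrt2$. Apply the Donsker--Varadhan inequality to $z\mapsto(e\cdot z)^2/4$ and use $Z_1=\tilde Z+\eta$. This gives
\[
Q\lesssim1+\E\Big[|\eta|^2+\sum_{i=1}^5J_i^+\,\Big|\,V'\Big].
\]
It remains to show that $\|J_i^+\|_{5/2}\lesssim1+\sigma^2\Sc_0+\|\eta\|_5^2$ for each $i$.

We have $\E e^{J_3}=1$. Since $Z_1$ is independent of $(X_1,\eta)$, also $\E e^{J_4}=\E\int q(z-\eta|X_1)\,\rmd z=1$. So $J_3^+$ and $J_4^+$ have exponential tails. Next, $J_5=|\eta|^2/2-\eta\cdot Z_1$ and $\|\eta\cdot Z_1\|_{5/2}\lesssim\|\eta\|_5$. The inequality $\nabla^2\log\tilde\nu\ge-\Id/\sigma^2$ gives
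\[
J_2\le\sigma\eta\cdot\nabla\log\tilde\nu(\xi)+|\eta|^2/2\le|\eta|^2+\sigma^2|\nabla\log\tilde\nu(\xi)|^2,
\]
and $\|\nabla\log\tilde\nu(\xi)\|_5^2\le\Sc_0$ by Jensen's inequality.

For $J_1$, let $W$ be a Brownian motion independent of $X_1$ with $W_{\sigma^2}=\sigma Z_1$, and set $\xi_v=X_1+W_v$. Moving one derivative onto $\nu$ in the convolution gives
\begin{align*}
S_v&:=\nabla\log\nu_v(\xi_v)=\E[\nabla\log\nu(X_1)\,|\,\xi_v],\\
g_v&:=\frac{\Delta\nu_v}{\nu_v}(\xi_v)=-\frac1v\,\E[\nabla\log\nu(X_1)\cdot W_v\,|\,\xi_v].
\end{align*}
Thus $\|S_v\|_5^2\le\Sc_0$ and $\|g_v\|_{5/2}\lesssim(\Sc_0/v)^{1/2}$. By It\^o's formula,
\[
\rmd\log\nu_v(\xi_v)=S_v\cdot\rmd W_v+\big(g_v-|S_v|^2/2\big)\,\rmd v .
\]
The inequalities of Minkowski and Burkholder--Davis--Gundy give, for $0<v<\sigma^2$,
\[
\|\log\nu_v(\xi_v)-\log\tilde\nu(\xi)\|_{5/2}\lesssim\sigma\Sc_0^{1/2}+\sigma^2\Sc_0 .
\]
As $v\to0$, $\nu_v(x+\sqrt v z)\to\nu(x)$ for every $z$ and every Lebesgue point $x$ of $\nu$. So $\nu_v(\xi_v)\to\nu(X_1)>0$ in probability, and Fatou's lemma bounds $\|J_1\|_{5/2}$.
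\end{proof}

\begin{lemma}\label{lem:time}
$\av{|\partial^\lambda w^\lambda|^2}_{u,\theta}\lesssim\Gamma(u,\theta,\lambda)^2/\theta$.
\end{lemma}

\begin{proof}
All fields are evaluated at $V$. Let $G=D+\lambda s'$, so that $w^\lambda=\E[G|V]$. The pair $(G,V')$ is independent of $Z_2$. By \eqref{eq:G}, $\|G\cdot Z_2\|_4^2\lesssim\|G\|_4^2\lesssim\Gamma$. By \eqref{eq:cont},
\[
\ell:=\partial^\lambda\log\rho=\sigma^{-1}\E[G\cdot Z_2|V],\qquad
\partial^\lambda s=\nabla\ell=\sigma^{-2}\big(w^\lambda-\Cov(G\cdot Z_2,Z_2|V)\big).
\]
The vectors $Z_1$ and $Z_2$ are exchangeable given $V$, and $Z_1$ is independent of $V$ given $V'$. Hence $|\E[Z_2Z_2^{\mathrm T}|V]|_{\mathrm{op}}\le\E[Q|V]$, and by the Cauchy--Schwarz inequality,
\[
|\Cov(G\cdot Z_2,Z_2|V)|^2\le\E[(G\cdot Z_2)^2|V]\;\E[Q|V].
\]
Since $\|Q\|_2\ge1$, we obtain $\lambda^2\av{|\partial^\lambda s|^2}\lesssim\lambda^2\theta^{-2}\,\Gamma\,\|Q\|_2\le\Gamma^2/\theta$.

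For $m$, we have $\partial^\lambda(\rho m)=-\dv(\rho\Sigma)-\lambda\Delta(\rho m)$. In the Laplacian, let one derivative fall on each half of the noise. With $\mathsf M=\E[DZ_1^{\mathrm T}|V']$, this gives
\[
\partial^\lambda m=\sigma^{-1}\E[D\,(D\cdot Z_2)|V]-\lambda\sigma^{-2}\,\E[\mathsf MZ_2|V]-m\ell .
\]
The first and third terms have mean square $\lesssim\Gamma^2/\theta$. Applying the Cauchy--Schwarz inequality to each row of $\mathsf M$ gives $|\mathsf M|^2\le Q\,\E[|D|^2|V']$. Also $\E|\mathsf MZ_2|^2=\E|\mathsf M|^2$, by independence. So the second term has mean square at most $\lambda^2\sigma^{-4}\|Q\|_2\|D\|_4^2\lesssim\Gamma^2/\theta$.
\end{proof}

Let $f$ be a quantity depending on $\kappa$, and $A$ a number that does not depend on $\kappa$. We write $f\preceq A$ if $f\le g$ on $[1,2]$ for a measurable $g\ge0$ with
\[
\int_1^2g(\kappa)\,\rmd\kappa\lesssim A\qquad\text{and}\qquad\sup_{\kappa\in[1,2]}g(\kappa)\lesssim\sqrt d\,A .
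\]
This relation follows from $f\lesssim A$. It is preserved by the sums and time integrals used below.

\begin{lemma}\label{lem:grad}
Fix $u$, $\theta$ and $\lambda$. For $j=1,2$,
\[
\av{|w^{\kappa\lambda}|^{2j-2}\,|\nabla w^{\kappa\lambda}|^2}_{u,\kappa\theta}\preceq\Gamma(u,\theta,\lambda)^j/\theta .
\]
\end{lemma}

\begin{proof}
Let $F=(m,\lambda s)$, with values in $\R^{2d}$. Let $\Psi(y)=|y|^{2j}$ and $e(\kappa)=\av{\Psi(F)}_{u,\kappa\theta}$. The field $w^{\kappa\lambda}$ is the image of $F$ under a linear map of norm at most $\sqrt5$, and $\Psi''(y)\ge2|y|^{2j-2}\Id$. Integrating the second identity in \eqref{eq:heat} shows that the left side of the claim is $\lesssim-e'(\kappa)/\theta$. So it suffices to prove $-e'\preceq\Gamma^j$.

Take $V'$ and $s'$ at $(u,\theta)$. Put $\tilde G=(D,\lambda s')$ and $v=(\kappa-\frac12)\theta\ge\theta/2$. At noise level $\kappa\theta$,
\[
\rho(x)=\E[\varphi_v(x-V')],\qquad(\rho F)(x)=\E[\tilde G\,\varphi_v(x-V')].
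\]
By Jensen's inequality and \eqref{eq:G}, $\int_1^2(-e')\,\rmd\kappa\le e(1)\le\E|\tilde G|^{2j}\lesssim\Gamma^j$.

For the pointwise bound, use
\[
\partial_v\big(\rho\Psi(F)\big)=\big(\Psi(F)-\Psi'(F)\cdot F\big)\,\partial_v\rho+\Psi'(F)\cdot\partial_v(\rho F)
\]
and differentiate the kernel $\varphi_v$. With $F$ evaluated at $V'+\sqrt vZ$,
\[
e'(\kappa)=\frac\theta{2v}\,\E\Big[\big(\Psi(F)+\Psi'(F)\cdot(\tilde G-F)\big)\big(|Z|^2-d\big)\Big].
\]
Here $\|F\|_5\le\|\tilde G\|_5\lesssim\Gamma^{1/2}$ and $\||Z|^2-d\|_5\lesssim\sqrt d$. Since $2j+1\le5$, H\"older's inequality gives $|e'|\lesssim\sqrt d\,\Gamma^j$.
\end{proof}

We combine the last two lemmas. Define the acceleration
\[
a^\lambda=\partial^\lambda w^\lambda+(\nabla w^\lambda)w^\lambda+2\kappa s .
\]
Suppose that $u$, $\theta$, $\lambda$ and $\gamma\ge\Lambda$ do not depend on $\kappa$, and that $\Gamma(u,\kappa\theta,\kappa\lambda)\lesssim\gamma$ for all $\kappa\in[1,2]$. By \eqref{eq:tweedie}, $\av{|s|^2}_{u,\kappa\theta}\le d/\theta$. Lemmas~\ref{lem:time} and~\ref{lem:grad} then give
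\begin{equation}\label{eq:acc}
\av{|a^{\kappa\lambda}|^2}_{u,\kappa\theta}\preceq\gamma^2/\theta,\qquad
\av{|\nabla w^{\kappa\lambda}|^2}_{u,\kappa\theta}\preceq\gamma/\theta .
\end{equation}

\subsection{The interior steps}
Fix a multiple $\delta$ of $h$, not depending on $\kappa$, with $6h\le\delta\le1/4$.

\begin{lemma}\label{lem:transport}
Let $\gamma_\delta=\Lambda+\min\{d/\delta,\ 1/\delta+\Sc_0\}$. There are admissible kernels such that
\[
\sum_{k:\ h\le t_k<1-\delta}c_k\preceq h^2\gamma_\delta^2\log N .
\]
\end{lemma}

\begin{proof}
Let $t=t_k$. For $u\in[t,t+h]$ put
\[
\theta(u)=2\kappa(t-u^2),\qquad\lambda(u)=2\kappa u .
\]
Since $h\le t\le1-6h$, we have $u^2-t^2\le3th\le t(1-t)/2$. So $t(1-t)\le\theta(u)\le4t(1-t)$ and $\lambda(u)\le8t$. Let $\rho_u$, $w_u$ and $a_u$ be $\rho$, $w^{\lambda(u)}$ and $a^{\lambda(u)}$ at the parameters $(u,\theta(u))$. Then
\[
\rho_t=p_t,\qquad w_t=b_t,\qquad\rho_{t+h}*\varphi_{2\kappa h}=p_{t+h}.
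\]

As $\theta'(u)=-2\lambda(u)$, equation \eqref{eq:cont} says that $\rho_u$ solves the continuity equation with velocity $w_u$. This velocity is $C^1$ and integrable against $\rho_u\,\rmd x\,\rmd u$. By \cite[Proposition 8.1.8]{AGS}, its flow $T_u(x)$, with $T_t(x)=x$, exists on $[t,t+h]$ for $p_t$-almost every $x$ and sends $p_t$ to $\rho_u$. Hence $R_k(x,\cdot)=\gauss_{T_{t+h}(x)}$ is admissible.

Since $\lambda'(u)=2\kappa$, the chain rule gives $\partial_u^2T_u=a_u(T_u)$. By Taylor's formula and the Cauchy--Schwarz inequality,
\[
c_k=\frac1{4\kappa h}\int\Big|\int_t^{t+h}(t+h-u)\,a_u(T_u(x))\,\rmd u\Big|^2p_t(\rmd x)
\le\frac{h^2}{12}\int_t^{t+h}\av{|a_u|^2}_{u,\theta(u)}\,\rmd u .
\]
We have $\lambda(u)^2/\theta(u)\lesssim1/\delta$ and $\lambda(u)(1-u)/\theta(u)\lesssim1$. So Lemma~\ref{lem:Q} gives $\Gamma(u,\theta(u),\lambda(u))\lesssim\gamma_\delta$. Both $\theta(u)$ and $\lambda(u)$ are proportional to $\kappa$, so \eqref{eq:acc} applies and
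\[
c_k\preceq\frac{h^3\gamma_\delta^2}{t_k(1-t_k)} .
\]
Summing over $k$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:diffusive}
There are admissible kernels such that
\[
\sum_{k:\ 1-\delta\le t_k<1-h}c_k\lesssim h(\Lambda+\Fis_h)+h^2E_1+hE_2,
\]
where $E_1\preceq\Lambda^2\log N$, and $E_2$ satisfies both $E_2\preceq\Lambda\log N$ and $E_2\lesssim\Lambda+\delta\Lambda^2$.
\end{lemma}

\begin{proof}
In this proof $u\in[1-\delta,1-h]$, and all fields and averages are taken at $(u,\theta_u)$. Put
\[
\bar\lambda=-2\kappa(1-u),\qquad\bar b=w^{\bar\lambda}=b-2\kappa s,\qquad\bar a=a^{\bar\lambda},
\]
and define
\[
E_1=\int_{1-\delta}^{1-h}\av{|\bar a|^2}\,\rmd u,\qquad E_2=\int_{1-\delta}^{1-h}\av{|\nabla\bar b|^2}\,\rmd u .
\]

\emph{Step 1: bounds on $E_1$ and $E_2$.}
Since $u\ge3/4$, we have $\bar\lambda^2/\theta_u\lesssim1$. The first bound of Lemma~\ref{lem:Q} gives $\Gamma(u,\theta_u,\bar\lambda)\lesssim\Lambda$. Both $\theta_u$ and $\bar\lambda$ are proportional to $\kappa$. Integrating \eqref{eq:acc} in $u$ gives $E_1\preceq\Lambda^2\log N$ and $E_2\preceq\Lambda\log N$.

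For the other bound on $E_2$, note that $\bar\lambda^2\av{|\nabla s|^2}\lesssim d^2$ by \eqref{eq:tweedie}. Also $-\theta_u'\ge1$. By \eqref{eq:du} and \eqref{eq:heat},
\[
\frac{\rmd}{\rmd u}\av{|m|^2}=-\theta_u'\av{|\nabla m|^2}+2\av{\nabla m:(\Sigma-mm^{\mathrm T})}\ge\tfrac12\av{|\nabla m|^2}-2\|D\|_4^4 .
\]
As $0\le\av{|m|^2}\le\Lambda$, integration gives $\int\av{|\nabla m|^2}\,\rmd u\lesssim\Lambda+\delta\Lambda^2$. Hence $E_2\lesssim\Lambda+\delta\Lambda^2$.

\emph{Step 2: the action of the generator.}
Let $\mathcal L=\partial_u+\theta_u'\partial_\theta+b\cdot\nabla+\kappa\Delta$ be the space-time generator of \eqref{eq:proj}. For $F\in\{m,s\}$, the first identity in \eqref{eq:heat} gives $\kappa\Delta F=2\kappa\partial_\theta F-2\kappa(\nabla F)s$. Since $\theta_u'+2\kappa=-2\bar\lambda$,
\[
\mathcal LF=\partial^{\bar\lambda}F+(\nabla F)\bar b .
\]
By \eqref{eq:cont}, $\partial^{\bar\lambda}s=-\nabla(\dv\bar b+\bar b\cdot s)$. The matrix $\nabla s$ is symmetric and $\rmd\bar\lambda/\rmd u=2\kappa$. Therefore
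\begin{equation}\label{eq:gen}
\mathcal L\bar b=\bar a,\qquad
\mathcal Ls_i=-\dv(\partial_i\bar b)-\partial_i\bar b\cdot s=-\rho^{-1}\dv(\rho\,\partial_i\bar b).
\end{equation}
Integrating by parts,
\[
\frac{\rmd}{\rmd u}\Fis(p_u)=\av{\mathcal L|s|^2}=2\kappa\av{|\nabla s|^2}+2\av{\nabla s:\nabla\bar b}\ge\av{|\nabla s|^2}-\av{|\nabla\bar b|^2}.
\]
With Lemma~\ref{lem:ends}, this gives
\begin{equation}\label{eq:fisher}
\int_{1-\delta}^{1-h}\av{|\nabla s|^2}\,\rmd u\le\Fis(p_{1-h})+E_2\lesssim\Lambda+\Fis_h+E_2 .
\end{equation}

\emph{Step 3: time integrals of divergences.}
On our time interval $b$ is $C^1$, so \eqref{eq:proj} has pathwise uniqueness and $\XM$ is Markov. Its marginals have finite entropy and second moment, and $\int\av{|b|^2}\,\rmd u<\infty$. Under these conditions the time reversal of $\XM$ is a diffusion with the same diffusivity and drift $-b+2\kappa s=-\bar b$ \cite{Follmer,CCGL}.

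Let $F$ be a $C^{1,2}$ vector field with $\int\av{|F|^2}\,\rmd u<\infty$, and fix a subinterval $[t,t']$. Consider the Riemann sums for $\int_t^{t'}F\cdot\rmd\XM$. In probability, the left-point sums converge to $\int F\cdot b\,\rmd u+M$ and the right-point sums to $\int F\cdot\bar b\,\rmd u+\bar M$. Here $M$ and $\bar M$ are It\^o integrals for the forward and reversed processes, so
\[
\E M^2=\E\bar M^2=2\kappa\int_t^{t'}\av{|F|^2}\,\rmd u .
\]
The right-point sums minus the left-point sums converge to the covariation $2\kappa\int\dv F\,\rmd u$. Since $b-\bar b=2\kappa s$, we get $2\kappa\int(\dv F+F\cdot s)\,\rmd u=\bar M-M$. Taking $F=\partial_i\bar b$ and using \eqref{eq:gen},
\begin{equation}\label{eq:LZ}
\E\Big|\int_t^{t'}(\mathcal Ls)(\XM_u)\,\rmd u\Big|^2\le2\int_t^{t'}\av{|\nabla\bar b|^2}\,\rmd u .
\end{equation}

\emph{Step 4: the cost.}
Let $t=t_k$ and let $R_k$ be the transition kernel of $\XM$ from $t$ to $t+h$. It is admissible. Adding an adapted drift to a standard Brownian motion costs at most half its expected energy in relative entropy \cite[Proposition 1]{Lehec}. Applying this conditionally on $\XM_t$,
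\[
c_k\le\frac1{4\kappa}\int_t^{t+h}\E\big|b_{t'}(\XM_{t'})-b_t(\XM_t)\big|^2\,\rmd t' .
\]
By It\^o's formula, $b=\bar b+2\kappa s$ and \eqref{eq:gen},
\[
b_{t'}(\XM_{t'})-b_t(\XM_t)=\int_t^{t'}\bar a\,\rmd u+2\kappa\int_t^{t'}\mathcal Ls\,\rmd u+\sqrt{2\kappa}\int_t^{t'}\nabla b\,\rmd B_u .
\]
Bound the three terms by the Cauchy--Schwarz inequality, \eqref{eq:LZ} and It\^o's isometry. This gives
\[
c_k\lesssim h\int_t^{t+h}\av{h|\bar a|^2+|\nabla\bar b|^2+|\nabla s|^2}\,\rmd u .
\]
Sum over $k$ and use \eqref{eq:fisher}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Lemmas~\ref{lem:ends}, \ref{lem:transport} and~\ref{lem:diffusive} provide an admissible kernel for every step. We make one of two choices of $\delta$.

Suppose first that $h\Lambda\le h^2\Sc^2$. Take $\delta=h\lfloor N/4\rfloor$. As $N\ge24$, we have $\delta\ge6h$ and $1/5\le\delta\le1/4$, so $\gamma_\delta\lesssim\Lambda$. Using $E_2\preceq\Lambda\log N$, we obtain
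\[
\sum_kc_k\lesssim h(\Lambda+\Fis_h)+f,\qquad f\preceq(h^2\Lambda^2+h\Lambda)\log N .
\]

Otherwise, take $\delta=h\max\{6,\lfloor N/(4\Lambda)\rfloor\}$. Then $6h\le\delta\le1/4$ and $1/(8\Lambda)\le\delta\le6h+1/\Lambda$. Hence $\gamma_\delta\lesssim\Lambda+\Sc$, and
\[
hE_2\lesssim h\Lambda+h\delta\Lambda^2\lesssim h\Lambda+h^2\Lambda^2 .
\]
We obtain
\[
\sum_kc_k\lesssim h(\Lambda+\Fis_h)+f,\qquad f\preceq(h^2\Lambda^2+h^2\Sc^2)\log N .
\]

In both cases $f\preceq A$, where $A=(h^2\Lambda^2+\min\{h\Lambda,h^2\Sc^2\})\log N$. The majorant $g$ in the definition of $\preceq$ depends only on $\pi$ and $N$. Set $r=g/(CA)$ for a large universal constant $C$, and apply Lemma~\ref{lem:chain}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
We start with $d=1$. Let $A\ge4$ be a universal constant, chosen below. Set
\[
\omega=\sqrt{A/h},\qquad\tau=\sqrt L/\omega\le1/2,\qquad\nu(x)=(1+\tau\sin\omega x)\,\varphi_1(x).
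\]
This is a probability density with $\nu\le\frac32\varphi_1$ and $|(\log\nu)'(x)|\le|x|+2\sqrt L$. The stated moment bounds follow. Also $\Lambda+\Sc\lesssim1$ and $\Fis(\nu)\lesssim L$. The target satisfies
\begin{equation}\label{eq:signal}
\E\sin(\omega X_1)=\frac\tau2\big(1-e^{-2\omega^2}\big)\ge\frac\tau3 .
\end{equation}

We show that the sampler loses most of this oscillation. Let $t=1-h$ and $\psi(x)=\sin(\omega(x+hb_t(x)))$. Integrating out the last Gaussian increment gives
\[
|\E\sin(\omega\hat X_N)|=e^{-\kappa h\omega^2}|\E\psi(\hat X_{N-1})|\le e^{-A}|\E\psi(\hat X_{N-1})| .
\]
Theorem~\ref{thm:main} with $\varepsilon=0$ gives $\KL(p_t|\hat p_{N-1})\lesssim Lh$. By Pinsker's inequality,
\[
|\E\psi(\hat X_{N-1})-\E\psi(X_t)|\lesssim\sqrt{Lh}=\sqrt A\,\tau .
\]
By Lemma~\ref{lem:ends},
\[
|\E\psi(X_t)-\E\sin(\omega X_t)|\le\omega h\,\E|b_t(X_t)|\lesssim\omega h\sqrt L=A\tau .
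\]
By independence of $X_0$ and $X_1$, and an integration by parts,
\[
|\E\sin(\omega X_t)|\le|\E e^{i\omega tX_1}|\le\frac{\Fis(\nu)^{1/2}}{\omega t}\lesssim\tau .
\]
Altogether $|\E\sin(\omega\hat X_N)|\le CAe^{-A}\tau$, where $C$ is universal and does not depend on $A$. Choose $A$ with $CAe^{-A}\le1/6$. By \eqref{eq:signal}, $\int|\nu-\hat p_N|\ge\tau/6$, and Pinsker's inequality gives
\[
\KL(\nu|\hat p_N)\ge\frac{\tau^2}{72}=\frac{hL}{72A}.
\]

In dimension $d$, take the product of $d$ copies of this target. The moment bounds follow from Minkowski's inequality. The exact drift acts coordinatewise, so $\hat p_N$ is a product as well and the divergences add. \qed

\subsection{Proof of Theorem~\ref{thm:rough}}
In this proof, the constants in $O(\cdot)$ may depend on $d$, on $\pi$ and on the exponents. Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:rough}
e_N=O\Big(h+\int_0^h\Fis(\nu_v)\,\rmd v\Big).
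\end{equation}

(i) If $\Ent(\nu)>-\infty$, the integral in \eqref{eq:rough} is finite by \eqref{eq:bruijn}, so it tends to $0$ with $h$. Conversely, $\hat p_N$ is a convolution with $\varphi_{2\kappa h}$ and so has a bounded density. Hence $e_N\ge-\Ent(\nu)-\log\sup\hat p_N$, which is infinite if $\Ent(\nu)=-\infty$.

(ii) We follow the classical pattern of direct and inverse approximation theorems. Let $\mathcal F$ be the unitary Fourier transform. For any probability measure $\zeta$ and integer $n\ge1$, the density $q=\zeta*\varphi_v$ satisfies
\begin{equation}\label{eq:bernstein}
\int|\omega|^{2n}\,|\mathcal F\sqrt q\,(\omega)|^2\,\rmd\omega\le C_{n,d}\,v^{-n}.
\end{equation}
Indeed, a derivative of order $n$ of $\sqrt q$ equals $\sqrt q$ times a linear combination of products $\prod_i(\partial^{\mathbf n_i}q/q)$, with multi-indices satisfying $\sum_i|\mathbf n_i|=n$. Each factor is $\pm v^{-|\mathbf n_i|/2}$ times a conditional expectation of a Hermite polynomial of the Gaussian noise. The inequalities of H\"older and Jensen then give \eqref{eq:bernstein}.

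Suppose that $e_N=O(N^{-\beta})$ for all $\beta<\alpha$. Then $\nu$ has a density, and $\|\sqrt\nu-\sqrt{\hat p_N}\|^2_{\mathrm L^2}\le e_N$. By \eqref{eq:bernstein} applied to $\hat p_N$,
\[
\int_{|\omega|>K}|\mathcal F\sqrt\nu|^2=O\big(N^{-\beta}+N^nK^{-2n}\big).
\]
Take $N=\lceil K^{2-\eta}\rceil$ with $\eta>0$ small, and then $n$ large. The left side is then $O(K^{-2\beta})$ for every $\beta<\alpha$. Summing over dyadic shells gives $\sqrt\nu\in W^{\beta,2}$ for every $\beta<\alpha$.

Conversely, suppose that $f=\sqrt\nu\in W^{\beta,2}$ with $0<\beta<1$, and let $f_v=\sqrt{\nu_v}$. By convexity of the squared Hellinger distance,
\[
\|f_v-f\|^2_{\mathrm L^2}\le\E\|f(\cdot-\sqrt vZ)-f\|^2_{\mathrm L^2}\le\int\min\{4,v|\omega|^2\}\,|\mathcal Ff|^2=O(v^\beta).
\]
Split the integral $\Fis(\nu_v)=4\int|\omega|^2|\mathcal Ff_v|^2$ at $|\omega|=K$, and use \eqref{eq:bernstein} for the high frequencies:
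\[
\Fis(\nu_v)=O\big(K^2v^\beta+K^{2-2\beta}+K^{2-2n}v^{-n}\big).
\]
With $K=v^{-1/2-\eta}$ and $n$ large, this is $O(v^{\beta-1-2\eta})$. By \eqref{eq:rough}, $e_N=O(N^{-\beta+2\eta})$ for every $\eta\in(0,\beta/2)$. Since $\beta<\alpha$ and $\eta$ are arbitrary, the proof is complete. \qed

\end{document}
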